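# The Number of Cuts That a Split Bundle Must Keep in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some proximal bundle methods for nonconvex problems split their cuts by the sign of the linearization error and redo the split whenever the stability center moves. We ask how many cuts must be kept so that both resulting models can be reproduced at every future center, with error $\eta$ in function values and in the sign test and error $\delta$ in slopes. For bounded centers and cuts, fixed dimension $n$, and fixed $\delta>0$, the worst-case number is $\eta^{-n/2-1+o(1)}$, and a greedy rule attains it. The classical number for convex objectives has order $\eta^{-n/2}$. The proof also determines the exponent of the minimal distance problem for points and hyperplanes in every dimension. For $\delta=0$, we show that order $\eta^{-(n+1)/2}$ aggregate cuts are necessary and sufficient, whereas selection without aggregation can require $\eta^{-(3n+1)/4+o(1)}$ cuts. The exact exponent in this last case is left open.

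## 1. Introduction and Motivation

Bundle methods model a nonsmooth function by stored linearizations, or cuts, and every implementation needs a rule for discarding some of them. For a nonconvex function, a cut may pass above the graph. Such cuts are usually shifted or tilted [1, 2]. In [3], the authors keep them and split the bundle into a convex part and a concave part according to the sign of the linearization error at the stability center. In [4], this construction is combined with an exact penalty function, and the bundle is updated by selecting a subset that contains the cuts with nonzero multipliers. That selection preserves the solution of the current subproblem. After a serious step, however, the signs change, and a discarded cut may be needed again.

For convex functions, the cost of protecting all future models is classical. By the theorems of Dudley [5] and of Bronshtein and Ivanov [6], every bundle on a bounded subset of $R^n$ contains $O(\eta^{-n/2})$ cuts that reproduce its model within $\eta$, and this order is sharp. Such subsets are the kernels of [7]. A recent bound on retained cuts of smooth convex functions appears in [8]. These arguments use only the upper envelope of the cuts, whereas a split bundle can use a cut that is nowhere the largest. In [9], the author represents a smooth nonconvex function as a max-min of its tangent planes, without counting them.

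In this paper, we ask how far a split bundle can be compressed when the future centers and their function values are unknown. Let $\eta$ be the tolerance for values and for the sign test, and let $\delta$ be the tolerance for slopes. For fixed $n$, we obtain the following worst-case exponents of $1/\eta$.

| Bundle and compression | Exponent |
|---|---|
| Convex bundle, selection [5, 6] | $n/2$ |
| Split bundle, selection, fixed $\delta>0$ | $n/2+1$ |
| Split bundle, aggregation, $\delta=0$ | $(n+1)/2$ |
| Split bundle, selection, $\delta=0$ | between $\max\{n/2+1,(3n+1)/4\}$ and $n+1$ |

The second line is our main result. Rounding the coefficients gives only the exponent $n+1$.

The main result rests on a geometric question: how many hyperplanes can each pass through a marked point while missing all the other marked points by $\eta$? For lines in the plane, this is the minimal distance problem, which arises in the Heilbronn triangle problem. Cohen, Pohoata, and Zakharov [10] proved the planar upper bound $\eta^{-3/2-o(1)}$. After a construction in [11], Pohoata [12] matched it by using the trace form of number fields. To our knowledge, the exponent for hyperplanes in higher dimensions has not been determined before.

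Our upper bound follows the scheme of [10], which combines a comparison of high and low frequencies (see also [13]) with a Lipschitz function recording how the configuration branches. We give a complete proof for every dimension. Our lower bound uses digit expansions in the manner of Behrend [14], with a sum of squares in the role played by the trace form in [12].

Section 2 defines the compression problem, and Section 3 gives the selection rule. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. Derivation of the Model

The problem in [4] is to minimize a locally Lipschitz function $f$ over a bounded set $\{F\le0\}$, with $F$ convex, by means of the penalty function $f+cF_+$. The cuts of $F$ are never split, so we consider only those of $f$. After translation and scaling, the centers lie in the unit ball $X\subset R^n$, the steps satisfy $\|d\|\le1$, and a cut is an affine function
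$$\ell(y)=\langle g,y\rangle+\beta,\qquad \|g\|\le1,\quad|\beta|\le1.$$
We identify $\ell$ with $(g,\beta)\in R^{n+1}$. A bundle $B$ is a set of cuts, finite unless stated otherwise.

A center is a pair $(x,t)\in X\times R$, where $t$ stands for $f(x)$. The linearization error of $\ell$ is $\alpha_\ell=t-\ell(x)$, and the two models of [3, 4] are
$$H_B^+(d)=\sup_{\ell\in B,\ \alpha_\ell\ge0}\{\ell(x+d)-t\},\qquad H_B^-(d)=\inf_{\ell\in B,\ \alpha_\ell<0}\{\ell(x+d)-t\}.\tag{1}$$
For a finite set $P$ of cuts, define $H^+_{P,\eta}$ and $H^-_{P,\eta}$ in the same way, using the tests $\alpha_\ell\ge-\eta$ and $\alpha_\ell\le\eta$. Some tolerance in the test is needed, since otherwise every cut that is the unique lowest one at some point would have to be kept.

We call $P$ *$(\eta,\delta)$-faithful* to $B$ if, for all centers and all $\|d\|\le1$,
$$H^+_{P,\eta}(d)\ge H_B^+(d)-\eta-\delta\|d\|,\qquad H^-_{P,\eta}(d)\le H_B^-(d)+\eta+\delta\|d\|.\tag{2}$$
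When $P\subset B$, the opposite bounds $H^+_{P,\eta}\le H^+_{B,\eta}$ and $H^-_{P,\eta}\ge H^-_{B,\eta}$ are automatic.

Taking $t=\ell(x)$ in (2) shows that, for all $\ell\in B$, $x\in X$, and $\|d\|\le1$, some $q\in P$ satisfies
$$q(x)\le\ell(x)+\eta,\qquad q(x+d)\ge\ell(x+d)-\eta-\delta\|d\|.\tag{3}$$
Conversely, (2) follows from (3) together with the same condition with $x$ and $x+d$ exchanged.

Let $S(\eta,\delta)$ be the least number such that every bundle has an $(\eta,\delta)$-faithful subset of at most that size. Define $S_{\rm agg}(\eta)$ likewise for $\delta=0$, allowing aggregate cuts $P\subset\operatorname{conv}B$. We write
$$\sigma=n/2+1,$$
and $C$ denotes constants depending only on $n$.

A triple $z=(x,t,g)$ describes a center $(x,t)$ together with the cut through it that has slope $g$ and intercept $\beta=t-\langle g,x\rangle$. The error of the cut of $z$ at the center of $z'$ is
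$$\alpha(z,z')=t'-t-\langle g,x'-x\rangle=\beta'-\beta+\langle g'-g,x'\rangle.\tag{4}$$
A set of triples is *$\eta$-separated* if $|\alpha(z,z')|>\eta$ whenever $z\ne z'$. Let $N(\eta)$ be the largest size of such a set in $[-2,2]^{2n+1}$.

We say that $z'$ is *$K$-close* to $z$ at scale $(u,v)$ if
$$\|x'-x\|\le Ku,\qquad\|g'-g\|\le Kv,\qquad|\alpha(z,z')|\le Kuv.$$
This relation is symmetric and transitive up to a change of $K$, because
$$\alpha(z,z'')=\alpha(z,z')+\alpha(z',z'')+\langle g'-g,x''-x'\rangle.$$
The *cells* at scale $(u,v)$ are the sets
$$x\in x_0+[0,u)^n,\qquad g\in g_0+[0,v)^n,\qquad t-\langle g_0,x\rangle\in t_0+[0,uv),$$
with $x_0\in u\mathbb Z^n$, $g_0\in v\mathbb Z^n$, and $t_0\in uv\mathbb Z$. They partition the triples and have the following properties.

**(P1)** Two triples in one cell are $(n+1)$-close.

**(P2)** For fixed $z$ and $K\ge1$, the triples with $\|x'-x\|\le Ku$, $\|g'-g\|\le Kv$, and $|\alpha(z,z')|\le K'uv$ meet at most $CK^{2n}(K^2+K')$ cells. Indeed, there are $CK^{2n}$ choices of $(x_0,g_0)$. For each choice, $t'-\langle g_0,x'\rangle$ differs from $t-\langle g_0,x\rangle$ by $\alpha(z,z')+\langle g-g_0,x'-x\rangle$.

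**(P3)** The rescaling
$$(x,t,g)\mapsto\Big(\frac{x-x_0}{u},\ \frac{t-\langle g_0,x\rangle-t_0}{uv},\ \frac{g-g_0}{v}\Big)$$
maps a cell onto $[0,1)^{2n+1}$ and divides $\alpha$ by $uv$.

## 3. Algorithm

The selection rule treats each pair of a possible center location and a cut as a request that some retained cut must serve.

**Algorithm 1** (greedy selection).

*Step 0 (Initialization).* Given $B$ and $0<\eta\le\delta\le1$, choose maximal subsets $B_0\subset B$ and $X_0\subset X$ with pairwise distances at least $\eta/8$. Set $\mathcal R=X_0\times B_0$ and $P=\varnothing$. A cut $q$ *serves* the request $(x,\ell)$ if
$$|q(x)-\ell(x)|\le\eta/2,\qquad\|\nabla q-\nabla\ell\|\le\delta/2.$$

*Step 1 (Selection).* Add to $P$ a cut of $B_0$ that serves the most requests in $\mathcal R$, and remove those requests.

*Step 2 (Stopping test).* If $\mathcal R=\varnothing$, return $P$. Otherwise go to Step 1.

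The rule makes no oracle calls and also applies to infinite bundles. It starts with at most $C\eta^{-2n-1}$ requests, and it stops because each request is served by its own cut.

## 4. Complexity Results

The size of $P$ is controlled by $N(\eta)$, which we estimate first.

Let $Y\subset[0,1]^{2n+1}$ be a finite nonempty set of triples, and draw $z,z'$ independently and uniformly from $Y$. Let $M_1(r)$ be the largest fraction of $Y$ whose centers $(x,t)$ lie in an axis-parallel cube of side $r$. Define $M_2(r)$ in the same way for the cuts $(g,\beta)$. Put
$$J(\tau)=\mathbb E\,e^{i\tau\alpha(z,z')},\qquad W(r)=r^{-\sigma}\sqrt{M_1(r)M_2(r)}.$$

**Lemma 1.** *For $T\ge1$, we have $\int_{T/2\le|\tau|\le T}|J(\tau)|\,d\tau\le CW(1/T)$.*

*Proof.* We have $\alpha(z,z')=t'-\beta-\langle g,x'\rangle$. Write $x'=(m+\xi)/T$ and $g=(k+\gamma)/T$, where $m,k\in\{0,\dots,\lfloor T\rfloor\}^n$ and $\xi,\gamma\in[0,1)^n$. Then
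$$\langle g,x'\rangle=\frac{\langle k,m\rangle}{T^2}+\frac{\langle U,V\rangle}{T},\qquad U=(\xi,m/T),\quad V=(g,\gamma).$$
Here $U$ depends only on $z'$, $V$ depends only on $z$, and both lie in $[0,1]^{2n}$. Expanding $e^{-i(\tau/T)\langle U,V\rangle}$ over multi-indices $\mu$ gives, for $|\tau|\le T$,
$$|J(\tau)|\le\sum_\mu\frac1{\mu!}\Big|\sum_{k,m}e^{-i\tau\langle k,m\rangle/T^2}u_m^\mu(\tau)\,v_k^\mu(\tau)\Big|,$$
where
$$u_m^\mu(\tau)=\mathbb E\big[U^\mu e^{i\tau t'}\mathbf 1_{\lfloor Tx'\rfloor=m}\big],\qquad v_k^\mu(\tau)=\mathbb E\big[V^\mu e^{-i\tau\beta}\mathbf 1_{\lfloor Tg\rfloor=k}\big].$$

The large sieve inequality [15] states that the matrix $(e^{2\pi im\theta_k})$ has squared norm at most $L+1/\rho$ when $m$ runs over $L$ consecutive integers and the $\theta_k$ are at least $\rho$ apart modulo one. For $T/2\le|\tau|\le T$, it applies to $\theta_k=-\tau k/(2\pi T^2)$, $0\le k\le T$, with $\rho=1/(4\pi T)$. Our matrix is an $n$-fold tensor power of this one, so its norm is at most $CT^{n/2}$.

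Next, majorize the indicator of $[-T,T]$ by $e^{1-\tau^2/T^2}$ and expand the squares. This gives
$$\int_{-T}^T\sum_m|u_m^\mu|^2d\tau\le CT\,\mathbb E\big[e^{-T^2(t-t')^2/4}\mathbf 1_{\lfloor Tx\rfloor=\lfloor Tx'\rfloor}\big]\le CTM_1(1/T).$$
The same bound holds for $v_k^\mu$ with $M_2$. The lemma follows from the Cauchy–Schwarz inequality and $\sum_\mu1/\mu!=e^{2n}$. □

Fix a smooth even function $\psi:R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. The density of small linearization errors is measured by
$$D(r)=\frac1r\,\mathbb E\,\psi\big(\alpha(z,z')/r\big)=\frac1{2\pi}\int\hat\psi(r\tau)J(\tau)\,d\tau.$$

**Lemma 2.** *(i) For $0<r\le1$,*
$$D(r)\le C\log(2/r)\sup_{r\le u\le1}W(u).$$
*(ii) If $Y$ is $\rho$-separated and $0<\rho\le r^3\le1$, then*
$$D(r^3)\le Cr+C\log(2/\rho)\sup_{\rho\le u\le r}W(u).$$

*Proof.* We use the bounds $|\hat\psi(\tau)|\le C(1+|\tau|)^{-\sigma-1}$ and $W(u)\le(w/u)^\sigma W(w)$ for $u\le w$.

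(i) The range $|\tau|\le1$ contributes at most a constant, which is at most $CW(1)$. Apply Lemma 1 with $T=2,4,\dots$. There are $O(\log(2/r))$ terms with $T\le1/r$. Each remaining term is at most $CW(r)/(rT)$, and these sum to at most $CW(r)$.

(ii) Only the pairs $z=z'$ contribute to $D(\rho)$, so $D(\rho)=1/(\rho|Y|)\le W(\rho)$. In the integral for $D(r^3)-D(\rho)$, we have $|\hat\psi(r^3\tau)-\hat\psi(\rho\tau)|\le Cr^3|\tau|$. The range $|\tau|\le1/r$ therefore contributes at most $Cr$. On the remaining range, both multipliers are at most $C(1+\rho|\tau|)^{-\sigma-1}$, and we sum over $T=2/r,4/r,\dots$ as in (i). □

The next lemma describes a sequence of separated sets by a single function.

**Lemma 3.** *Suppose that $s>0$ and $N(\eta)\ge\eta^{-s}$ along a sequence $\eta\to0$. Along a subsequence, there are $\eta$-separated sets $Z=Z_\eta$ and a Lipschitz function $\Phi$ on $[0,2]^2$ with the following properties:*

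*(i) $\Phi(0,0)=s$, and $\Phi(a,b)=0$ when $a+b=1$.*

*(ii) The fullest cell at scale $(\eta^a,\eta^b)$ contains $\eta^{-\Phi(a,b)+o(1)}$ triples of $Z$.*

*(iii) For fixed $K\ge n+1$ and every $z\in Z$, the number of triples of $Z$ that are $K$-close to $z$ at this scale is $\eta^{-\Phi(a,b)+o(1)}$.*

*The terms $o(1)$ are uniform in $a$, $b$, and $z$.*

*Proof.* Start with an $\eta$-separated set $Z_0\subset[-2,2]^{2n+1}$ of size $\lceil\eta^{-s}\rceil$, and put $\Lambda=\lceil\log_2|Z_0|\rceil+1$. Consider the $p=(2m+1)^2$ partitions corresponding to the grid of mesh $1/m$ in $[0,2]^2$. Let $m\to\infty$ so slowly that $p\Lambda^p=\eta^{-o(1)}$.

By the pigeonhole principle, there are powers of two $L_1,\dots,L_p$ and a subset of size at least $|Z_0|/\Lambda^p$ with the following property: each cell of partition $j$ that meets the subset contains between $L_j/2$ and $L_j$ triples of $Z_0$. There are at most $2|Z_0|/L_j$ such cells.

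Repeatedly empty any cell of any partition $j$ in which fewer than $L_j/(4p\Lambda^p)$ triples of the subset remain. At most $|Z_0|/(2\Lambda^p)$ triples are removed in total. The remaining set $Z$ has size $\eta^{-s+o(1)}$. In each of the $p$ partitions, its nonempty cells have equal sizes up to a factor $\eta^{o(1)}$.

For all $(a,b)$, write the size of the fullest cell as $\eta^{-\Phi_\eta(a,b)}$. By (P1) and (P2),
$$|\Phi_\eta(a,b)-\Phi_\eta(a',b')|\le(2n+2)(|a-a'|+|b-b'|)+o(1).$$
Hence a subsequence converges uniformly to a Lipschitz function $\Phi$, which gives (ii). The upper bound in (iii) follows from (P2). For the lower bound, round $(a,b)$ up to the grid and use the cell of $z$ at that scale.

Finally, $Z$ meets boundedly many cells at scale $(1,1)$, so $\Phi(0,0)=s$. If $a+b>1$ and $\eta$ is small, then (P1) and separation allow only one triple per cell. Continuity completes (i). □

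We now choose the scale at which Lemma 2 will be used. For a function $G$ and a point $(a,b)$, put
$$\Delta_1(h)=\tfrac12\big[G(a+h,b)+G(a,b+h)\big]-G(a,b),\qquad\Delta_2(h)=G(a+h,b+h)-G(a,b).$$

**Lemma 4.** *Let $G$ be Lipschitz on the triangle $\{a,b\ge0,\ a+b\le1\}$, with $G(0,0)=0$ and $G>0$ on the side $a+b=1$. Then $G$ is differentiable at some interior point $(a,b)$ at which, with $\lambda=1-a-b$,*
$$\Delta_1'(0)>0,\qquad\Delta_2>0\ \text{ on }(0,\lambda/2],\qquad\Delta_1>0\ \text{ on }[\lambda/2,\lambda].\tag{5}$$

*Proof.* Let $(a_0,b_0)$ maximize $a+b$ on $\{G\le0\}$, and put $r_0=a_0+b_0<1$. The minimum $\gamma$ of $G$ on $\{a+b\ge(1+r_0)/2\}$ is positive.

By the theorems of Rademacher and Fubini, there is an interior point $(a_1,b_1)$ with $a_1+b_1>r_0$ and $G(a_1,b_1)<\gamma$ such that $G$ is differentiable almost everywhere on the segment leading from it in direction $(1,1)$ to the side $a+b=1$. The restriction of $G$ to this segment is Lipschitz. Its values at the exceptional points, and at the points where its derivative vanishes, therefore form a null set.

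Choose $y\in(G(a_1,b_1),\gamma)$ outside this null set, and let $(a,b)$ be the last point of the segment where $G=y$. Beyond it, $G>y$. Thus $\Delta_2>0$ on $(0,\lambda/2]$ and $2\Delta_1'(0)=\Delta_2'(0)>0$. For $h\ge\lambda/2$, we have $a+b+h\ge(1+r_0)/2$, so $\Delta_1(h)\ge\gamma-y>0$. □

**Theorem 5.** *For every $n\ge1$ and $\varepsilon>0$, there is $C_{n,\varepsilon}$ such that $N(\eta)\le C_{n,\varepsilon}\,\eta^{-\sigma-\varepsilon}$ for $0<\eta\le1$.*

*Proof.* Otherwise Lemma 3 applies with some $s>\sigma$. Apply Lemma 4 to
$$G(a,b)=s-\Phi(a,b)-\sigma(a+b),$$
and fix the resulting point. Write $\Phi_0,\Phi_1,\Phi_2,\Phi_3$ for the values of $\Phi$ at $(a,b)$, $(a+h,b)$, $(a,b+h)$, and $(a+h,b+h)$. Then
$$\Delta_1(h)=\Phi_0-\tfrac12(\Phi_1+\Phi_2)-\sigma h,\qquad\Delta_2(h)=\Phi_0-\Phi_3-2\sigma h.$$
Let $Y$ be the part of $Z$ in the fullest cell at scale $(\eta^a,\eta^b)$, rescaled by (P3). It is $\eta^\lambda$-separated and has size $\eta^{-\Phi_0+o(1)}$.

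We first bound $W$ from above. Put $r=\eta^h$. By (4), two triples of $Y$ have centers within $O(r)$ exactly when the original triples are $O(1)$-close at scale $(\eta^{a+h},\eta^b)$. They have cuts within $O(r)$ exactly when the originals are $O(1)$-close at scale $(\eta^a,\eta^{b+h})$. Lemma 3 gives $M_i(r)\le\eta^{\Phi_0-\Phi_i-o(1)}$ for $i=1,2$. Hence, uniformly for $0\le h\le\lambda$,
$$W(\eta^h)\le\eta^{\Delta_1(h)-o(1)}.\tag{6}$$

We next bound $D(r)$ from below for $0<h\le\lambda/2$. Partition the space of centers and the space of cuts into cubes of side $r/(4n+4)$. Let $N_1$ and $N_2$ be the numbers of cubes occupied by $Y$.

Choose one triple from each occupied center cube. In $Z$, consider the sets of triples that are $(n+1)$-close to these representatives at scale $(\eta^{a+h},\eta^b)$. Each set has size $\eta^{-\Phi_1+o(1)}$. The sets have bounded overlap by the equivalence above. All their members are $O(1)$-close to one fixed triple at scale $(\eta^a,\eta^b)$, so their union has size at most $\eta^{-\Phi_0-o(1)}$. The same argument applies to cuts, and thus
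$$N_i\le\eta^{\Phi_i-\Phi_0-o(1)},\qquad i=1,2.$$

Triples that share both their center cube and their cut cube meet at most $C/r$ cells at scale $(\eta^{a+h},\eta^{b+h})$, by (P2) with $K=C$ and $K'=C/r$. The largest fraction $\chi$ of $Y$ in one such pair of cubes therefore satisfies
$$\chi\le r^{-1}\eta^{\Phi_0-\Phi_3-o(1)}.$$

Call a cube of the $i$th kind heavy if it carries a fraction at least $1/(4N_i)$ of $Y$. At least half of the triples have two heavy cubes, so at least $1/(2\chi)$ pairs of heavy cubes are occupied. Suppose that $z''$ occupies such a pair, $z'$ has the same center cube, and $z$ has the same cut cube. Comparing with $t''-\beta''-\langle g'',x''\rangle=0$ gives $|\alpha(z,z')|\le r/2$. Different pairs of cubes give disjoint events for $(z,z')$. Consequently,
$$D(\eta^h)\ge\frac1{32\,rN_1N_2\chi}\ge\eta^{2\Delta_1(h)-\Delta_2(h)+o(1)}.\tag{7}$$

We claim that $\Delta_1>0$ on $(0,\lambda]$. Otherwise, by (5), it has a first positive zero $h<\lambda/2$. Lemma 2(i) and (6) then give $D(\eta^h)\le\eta^{-o(1)}$. This contradicts (7), because $\Delta_2(h)>0$.

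Since also $\Delta_1'(0)>0$, there is $\kappa\in(0,1]$ with $\Delta_1(h)\ge\kappa h$ on $[0,\lambda]$. For each fixed $h\in(0,\lambda/6]$, Lemma 2(ii) and (6) give $D(\eta^{3h})\le\eta^{\kappa h-o(1)}$. Comparing with (7) and letting $\eta\to0$, we obtain
$$2\Delta_1(3h)-\Delta_2(3h)\ge\kappa h.$$
The left side is $o(h)$ as $h\to0$, because $G$ is differentiable at $(a,b)$. This is a contradiction. □

**Theorem 6.** *Let $0<\eta\le\delta\le1$ and $\varepsilon>0$. For every bundle $B$, finite or not, Algorithm 1 returns an $(\eta,\delta)$-faithful subset with*
$$|P|\le C_{n,\varepsilon}\,\delta^{-n/2}\eta^{-n/2-1-\varepsilon}.\tag{8}$$

*Proof.* Given $x\in X$ and $\ell\in B$, choose $x_0\in X_0$ and $\ell_0\in B_0$ within $\eta/8$ of them. Let $q\in P$ serve $(x_0,\ell_0)$. Then
$$|q(x)-\ell(x)|\le\frac\eta2+\frac{\delta\eta}{16}+\frac{\sqrt2\,\eta}8\le\eta,\qquad\|\nabla q-\nabla\ell\|\le\frac\delta2+\frac\eta8\le\delta.$$
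These bounds imply (2).

Join two requests by an edge if the cut of either one serves the other. Associate with $(x,\ell)$ the triple $(x,\ell(x),\nabla\ell)$. These triples meet at most $C\delta^{-n-1}$ cells at scale $(1,\delta/(2\sqrt n))$, and slopes within a cell differ by at most $\delta/2$. By (P3), an independent set within one cell rescales to an $(\eta/\delta)$-separated set. Theorem 5 therefore bounds the size of every independent set by
$$N_0=C_{n,\varepsilon}\,\delta^{-n-1}(\delta/\eta)^{\sigma+\varepsilon/2}\le C_{n,\varepsilon}\,\delta^{-n/2}\eta^{-\sigma-\varepsilon/2}.$$

Suppose that $m$ requests remain. By Turán's theorem, they span at least $m(m/N_0-1)/2$ edges. Each request is also served by its own cut, so some cut serves at least $m/(2N_0)$ of them. The algorithm thus stops after at most $1+2N_0\log(C\eta^{-2n-1})$ selections, which proves (8). □

Applied to all the cuts of a function, the theorem yields one stored set that controls descent at every center.

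**Corollary 7.** *Let $f$ be Lipschitz on $R^n$, normalized to have constant $1/4$ and $f(0)=0$, and let $0<\eta\le\delta\le1$. There is a set $P$ of cuts $f(y)+\langle g,\cdot-y\rangle$, with $\|y\|\le2$ and $g$ in the Clarke subdifferential $\partial_Cf(y)$, that satisfies (8) and*
$$f(x+d)-f(x)\le H^+_{P,\eta}(d)+\eta+\delta\|d\|$$
*at every center $(x,f(x))$ with $x\in X$ and for all $\|d\|\le1$.*

*Proof.* Let $B$ consist of all such cuts. By Theorem 6, it suffices to show that $H_B^+(d)\ge f(x+d)-f(x)$. For smooth functions, this is the mean value property behind [9].

Fix $\tau>0$ and put $v=f(x+d)-f(x)-\tau$. Let $s<1$ be the last number in $[0,1]$ with $f(x+sd)=f(x)+sv$. Beyond $s$, the left side is the larger one, so the Clarke directional derivative satisfies $f^\circ(x+sd;d)\ge v$. This derivative is the support function of $\partial_Cf(x+sd)$ [16]. Hence some cut $\ell$ at $x+sd$ has $\ell(x)\le f(x)$ and $\ell(x+d)\ge f(x+d)-\tau$. Now let $\tau\to0$. □

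In particular, a step with predicted change $v=H^+_{P,\eta}(d)<0$ passes the descent test $f(x+d)\le f(x)+mv$, where $0<m<1$, whenever $(1-m)|v|\ge\eta+\delta\|d\|$. The corollary bounds storage. It does not bound the number of oracle calls needed to find $P$.

We turn to aggregation. The proof connects the points of the Dudley–Bronshtein–Ivanov net [5, 6] by a short graph.

**Theorem 8.** *For $0<\eta\le1$, we have $S_{\rm agg}(\eta)\le C\eta^{-(n+1)/2}$.*

*Proof.* Put $\mathcal K=\operatorname{conv}B$ and $\theta=\eta/9$. For sufficiently small $\omega>0$, the set
$$\mathcal K'=\{q\in R^{n+1}:\operatorname{dist}(q,\mathcal K)+\omega\|q\|^2\le2\theta\}$$
is strictly convex and contains the closed $\theta$-neighborhood of $\mathcal K$. For a unit vector $\nu$, let $q(\nu)$ maximize $\langle\nu,\cdot\rangle$ on $\mathcal K'$, and put $\zeta(\nu)=q(\nu)+\nu$. Both maps are continuous. Writing $q,q',\zeta,\zeta'$ for their values at $\nu,\nu'$, we have
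$$0\le\langle\nu,q-q'\rangle\le\langle\nu-\nu',q-q'\rangle\le\tfrac14\|\zeta-\zeta'\|^2,\qquad\|q-q'\|\le\|\zeta-\zeta'\|.\tag{9}$$

Choose a maximal family of points $\zeta_j=\zeta(\nu_j)$ with mutual distances at least $\sqrt\theta$. They lie at distance one from a bounded convex set, so a volume comparison bounds their number by $C\theta^{-n/2}$. Join the nodes $q(\nu_j)$ and $q(\nu_k)$ by a segment whenever $\|\zeta_j-\zeta_k\|\le2\sqrt\theta$. The resulting graph has bounded degree, and its edges have length at most $2\sqrt\theta$. It therefore has a $\theta$-net of size $C\theta^{-(n+1)/2}$. Let $P$ be the projection of this net onto $\mathcal K$.

Fix $\ell\in B$ and distinct points $x,y$ of norm at most two. Put $U(q)=\ell(x)-q(x)$ and $V(q)=q(y)-\ell(y)$. We claim that $U>0$ and $V>0$ at some point of the graph.

For $s\in[0,1]$, let $\nu(s)$ be the unit vector in the direction $s(y,1)-(1-s)(x,1)$. Call node $j$ near $s$ if $\|\zeta_j-\zeta(\nu(s))\|<\sqrt\theta$. Such nodes exist and are pairwise joined. By (9), each satisfies
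$$\langle\nu(s),q(\nu_j)-\ell\rangle\ge\theta-\theta/4>0.$$
Thus $(1-s)U+sV>0$ on these nodes and on the segments between them. If the claim failed, the nodes near $s$ would either all have $U>0$ or all have $V>0$, and this alternative would be locally constant in $s$. The first case holds at $s=0$ and the second at $s=1$, which is impossible.

Every point of the graph is within $3\theta$ of $P$. Hence some $q\in P$ has $U(q),V(q)\ge-3\sqrt5\,\theta\ge-\eta$. The case $x=y$ follows by a limit, since $P$ is finite. This proves (3) in both orientations. □

## 5. Worst-Case Examples

We now construct bundles for which these sizes are needed.

**Example 1** (selection with any slope tolerance). Fix integers $K,Q\ge2$, and put $R=4nK^2Q^2$ and $\Gamma=2\sqrt n\,Q$. Let $\xi=(\xi_1,\dots,\xi_K)$ with $\xi_k\in\{0,\dots,Q-1\}^n$, and let $j$ be an integer with $0\le j<R^{K-2}$. Define
$$x_\xi=\frac1\Gamma\sum_{k=1}^K\xi_kR^{1-k},\qquad g_\xi=\frac1\Gamma\sum_{k=1}^K\xi_kR^{k-K},\qquad\beta_{\xi,j}=\frac{jR-\frac12\|\xi\|^2}{\Gamma^2R^{K-1}}.$$
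The slope has the digits of the center in reverse order, and all three quantities have norm at most one. For the cuts $\ell_{\xi,j}=(g_\xi,\beta_{\xi,j})$, expansion gives
$$\Gamma^2R^{K-1}\big[\ell_{\xi',j'}(x_\xi)-\ell_{\xi,j}(x_\xi)\big]=(j'-j)R+\sum_{l\ne k}\langle\xi_l'-\xi_l,\xi_k\rangle R^{l-k}-\tfrac12\|\xi'-\xi\|^2.$$

The terms with $l>k$ are integer multiples of $R$. The terms with $l<k$ have total absolute value at most $nK^2Q^2/R=1/4$. If $\xi'\ne\xi$, then $\frac12\|\xi'-\xi\|^2\in[1/2,R/8]$, so the right side has absolute value at least $1/4$. If $\xi'=\xi$ and $j'\ne j$, its absolute value is at least $R$. Since $4\Gamma^2\le R$,
$$|\ell_{\xi',j'}(x_\xi)-\ell_{\xi,j}(x_\xi)|\ge R^{-K}\qquad\text{whenever }(\xi',j')\ne(\xi,j).$$

Given a small $\eta$, take the largest $Q$ with $R^{-K}>\eta$. The number of cuts is
$$Q^{nK}R^{K-2}\ge c_{n,K}\,\eta^{-\sigma+2/K}.$$
The associated triples are $\eta$-separated. By (3) with $x=x_\xi$ and $d=0$, a faithful subset must keep every cut. Since $K$ is arbitrary, both $N(\eta)$ and $S(\eta,\delta)$ are at least $\eta^{-\sigma+o(1)}$, for every $\delta\ge0$.

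**Example 2** (selection with $\delta=0$). Let $n\ge2$ and $\rho=\sqrt\eta$, with $\eta$ small. Choose at least $\rho^{1-n}/C$ unit vectors $u$ at mutual distances at least $8\rho$. In each subspace $u^\perp$, use Example 1 in dimension $n-1$ with tolerance $\rho$. This gives $\rho^{-(n+1)/2+o(1)}$ pairs $(x_j,\ell_j)$. Extend each $\ell_j$ to be constant along $u$, and form the cuts
$$\ell_{u,j,k}(y)=\tfrac12\langle u,y\rangle+\rho\,\ell_j(y)+5\rho k,\qquad k=0,\dots,\lfloor1/(10\rho)\rfloor.$$

Suppose that $q=\ell_{u',j',k'}$ satisfies (3) for $\ell=\ell_{u,j,k}$, $x=x_j$, $d=u$, and $\delta=0$. Subtracting the two inequalities gives $\langle\nabla q,u\rangle\ge1/2-2\eta$. If $u'\ne u$, however, then
$$\langle\nabla q,u\rangle\le\tfrac12-\tfrac14\|u-u'\|^2+\rho\|u-u'\|\le\tfrac12-8\eta.$$
Thus $u'=u$. Now $q-\ell$ is constant along $u$, so (3) gives $|q(x_j)-\ell(x_j)|\le\rho^2$. Since $|\ell_{j'}(x_j)-\ell_j(x_j)|\le4$, this forces $k'=k$. Separation then forces $j'=j$.

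Every cut must be kept, and therefore
$$S(\eta,0)\ge\rho^{-(n-1)-1-(n+1)/2+o(1)}=\eta^{-(3n+1)/4+o(1)}.$$

**Example 3** (aggregation). Choose at least $\eta^{-(n-1)/2}/C$ unit vectors $u$ at mutual distances at least $5\sqrt\eta$, and take the cuts $(u,\beta)$ with $\beta\in3\eta\mathbb Z\cap[-1,1]$. Every aggregate $q$ has $\|\nabla q\|\le1$. If it satisfies (3) for $(u,\beta)$ with $x=0$, $d=u$, and $\delta=0$, then
$$|q(0)-\beta|\le\eta,\qquad\langle\nabla q,u\rangle\ge1-2\eta.$$
The second inequality gives $\|\nabla q-u\|\le2\sqrt\eta$. One aggregate can thus replace only one cut, and $S_{\rm agg}(\eta)\ge\eta^{-(n+1)/2}/C$.

These bundles, and the centers used to test them, occur for smooth objectives with an absolute Lipschitz constant. To see this, list the cuts as $\ell_j$ and put $r(y)=10(y_1-3)+\omega$, with $|\omega|<1$. Choose distinct points $y^j$ with $2<\|y^j\|<4$ and $\ell_j(y^j)=r(y^j)$. For $n=1$, a generic $\omega$ makes them distinct. Let $\phi(y)=\psi(\|y\|)$. For a center $(x,t)$ with $|t|\le2$ and sufficiently small $h>0$, define
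$$f(y)=r(y)+\sum_j\phi\Big(\frac{y-y^j}h\Big)\big(\ell_j(y)-r(y)\big)+\big(t-r(x)\big)\phi\big(2(y-x)\big).$$
The added terms have disjoint supports and uniformly bounded gradients. The cut of $f$ at $y^j$ is $\ell_j$, and $f(x)=t$. The bundle data do not depend on $(x,t)$, so a compression rule cannot exclude any of these centers.

Combining the examples with Theorems 6 and 8 gives the result announced in Section 1.

**Theorem 9.** *Fix $n\ge1$. As $\eta\to0$, the following hold:*

*(i) $S(\eta,\delta)=\eta^{-n/2-1+o(1)}$ for every fixed $\delta>0$.*

*(ii) $S_{\rm agg}(\eta)=\Theta(\eta^{-(n+1)/2})$.*

*(iii) $\eta^{-\max\{n/2+1,\,(3n+1)/4\}+o(1)}\le S(\eta,0)\le C\eta^{-n-1}$.*

*Proof.* Part (i) follows from Theorem 6, Example 1, and monotonicity in $\delta$. Part (ii) follows from Theorem 8 and Example 3. In (iii), the lower bound comes from Examples 1 and 2. The upper bound is obtained by keeping an $(\eta/3)$-net of $B$. □

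**Corollary 10.** *Fix $m\ge2$. Among all choices of $N$ points $p_i\in[0,1]^m$ and hyperplanes $\Pi_i\ni p_i$, the largest possible value of $\min_{i\ne j}\operatorname{dist}(p_j,\Pi_i)$ is $N^{-2/(m+1)+o(1)}$.*

*Proof.* Put $n=m-1$. For at least $N/m$ of the hyperplanes, the same coordinate of the normal is largest in absolute value. Over the other coordinates, these hyperplanes are graphs with slopes in $[-1,1]^n$. Vertical distance is at least Euclidean distance, so Theorem 5 gives the upper bound.

In Example 1, vertical distance is at most $\sqrt2$ times Euclidean distance. Scaling that example by $1/4$ and translating it gives the lower bound. □

## 6. Conclusion

At any fixed positive slope tolerance, splitting a bundle by the signs of its linearization errors raises the worst-case selection exponent from $n/2$ to $n/2+1$, and a greedy rule attains this exponent. Aggregation needs only the exponent $(n+1)/2$, even with no slope tolerance. It is therefore polynomially more economical than selection in every dimension, in contrast with the convex case. We have not determined the exact selection exponent for $\delta=0$ or the optimal dependence on $\delta$ in (8). The constants in Theorem 5 come from a compactness argument and are not explicit.

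## References

[1] K. C. Kiwiel, *Methods of Descent for Nondifferentiable Optimization*, Lecture Notes in Mathematics 1133, Springer, Berlin, 1985.

[2] W. Hare and C. Sagastizábal, "A redistributed proximal bundle method for nonconvex optimization," *SIAM Journal on Optimization*, vol. 20, pp. 2442–2473, 2010.

[3] A. Fuduli, M. Gaudioso, and G. Giallombardo, "Minimizing nonconvex nonsmooth functions via cutting planes and proximity control," *SIAM Journal on Optimization*, vol. 14, pp. 743–756, 2004.

[4] J. Shen, F.-F. Guo, and N. Xu, "A nonconvex proximal bundle method for nonsmooth constrained optimization," *Complexity*, vol. 2024, Article ID 5720769, 2024.

[5] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, pp. 227–236, 1974.

[6] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal*, vol. 16, pp. 852–853, 1975.

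[7] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *Journal of the ACM*, vol. 51, pp. 606–635, 2004.

[8] F. M. Pirani, "DC decompositions and cutting-plane approximation: geometry and complexity," arXiv:2609.28319, 2026.

[9] S. Ovchinnikov, "Boolean representation of manifolds and functions," arXiv:math/0102007, 2001.

[10] A. Cohen, C. Pohoata, and D. Zakharov, "Lower bounds for incidences," *Inventiones Mathematicae*, vol. 240, 2025.

[11] A. Logunov and D. Zakharov, "A fractal-like configuration of point-line pairs for the minimal distance problem," preprint, 2025.

[12] C. Pohoata, "The sharp exponent for the minimal distance problem," preprint, 2026.

[13] L. Guth, N. Solomon, and H. Wang, "Incidence estimates for well spaced tubes," *Geometric and Functional Analysis*, vol. 29, pp. 1844–1863, 2019.

[14] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proceedings of the National Academy of Sciences*, vol. 32, pp. 331–332, 1946.

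[15] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, pp. 119–134, 1973.

[16] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
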